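\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{^{\sf T}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\p{\mathbf{p}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\N{\mathcal{N}}
\def\M{\mathcal{M}}
\def\St{\mathcal{S}}
\def\Lo{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof } }
\newcommand{\eop}{$\ \ \ \blacksquare$\medskip}

\begin{document}
\title{Optimal relaxation of a customized proximal point algorithm\\
on large symmetric random linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
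\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
In this paper, the effect of the relaxation factor $\sigma\in(0,2)$ is computed exactly for the multi-parameterized proximal point algorithm with unit step sizes and orthonormal constraints, which is the relaxed Douglas--Rachford method. The problems are planted random linear programs with $m$ equations, $2m$ variables, and equally distributed solution and dual slack. We let $m\to\infty$ before the iteration number $k\to\infty$. Suppose that the nonzero entries of the solution have density of order $\tau^{\kappa-1}$ near $\tau=0$. In the worst case over Gaussian initial errors of bounded size and arbitrary polynomial spectrum, the squared KKT residual of the last iterate is asymptotic to a constant times $(2-\sigma)^{-1}(\sigma k)^{-1-2/\kappa}$. The optimal factor is therefore $(\kappa+2)/(\kappa+1)$. For Gaussian solutions it is $3/2$, the value long used in practice. For these solutions and each fixed inexact start in our class, including the zero start of the Douglas--Rachford method, $\sigma^3(2-\sigma)k^3$ times the mean squared residual has the cluster point $4\pi^2/3$.

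\bigskip
\section{Introduction}
Consider the linear program
\begin{equation}\label{LP}
\min\{c\tr\x\ |\ A\x=b,\ \x\ge 0\},
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$ and $c\in\R^n$. It is a basic instance of the linearly constrained problems treated by the customized proximal point algorithm (PPA) \cite{HYZ} and by the relaxed multi-parameterized PPA (RM-PPA) of Bai, Guo and Chang \cite{BGC}. Like the Douglas--Rachford method and ADMM \cite{EB}, these methods compute a predictor $\widetilde w^k$ from the iterate $w^k$ and then set
\[
w^{k+1}=w^k+\sigma(\widetilde w^k-w^k),\qquad \sigma\in(0,2).
\]

Experiments favor a value of $\sigma$ well inside $(1,2)$. Eckstein and Bertsekas \cite{EB} reported a gain of about 15\% from $\sigma=1.5$ in linear programming, the survey \cite{Boyd} quotes the range $[1.5,1.8]$, and the tuned value in \cite{BGC} is $1.4$. The standard theory points to the ends of this interval instead. The general bound on the squared residual is proportional to $1/(\sigma(2-\sigma)k)$ \cite{DY}, and is best at $\sigma=1$. So is the eventual linear rate on polyhedral problems, which is that of a problem with two subspaces \cite{BBNPW,DZ}. The ergodic bound of \cite{BGC} and the linear rate for smooth strongly convex problems \cite{GB} keep improving up to $\sigma=2$. Average-case results include exact rates for quadratic problems \cite{PS} and upper bounds for a restarted primal-dual method on random linear programs \cite{Xiong}. To our knowledge, the dependence on $\sigma$ before the optimal basis is identified has not been determined on any random model of (\ref{LP}). Bounds that lose a constant factor cannot settle this, because $\sigma$ affects only the constant.

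We determine this dependence on a symmetric version of Todd's model \cite{Todd}. There are $n=2m$ variables, the row space of $A$ is uniformly distributed, and the planted solution and slack are the positive and negative parts of a vector with independent symmetric entries. Their density behaves like $|\tau|^{\kappa-1}$ at zero, so a smaller $\kappa$ means more nearly degenerate coordinates. We run RM-PPA with orthonormal rows and unit step sizes. Let $R_k$ be the limit as $n\to\infty$ of the squared KKT residual divided by $n$. The results are as follows.
\begin{itemize}
\item Take the worst case over Gaussian initial errors of bounded size whose energy is distributed over the modes of the linearized iteration by an arbitrary polynomial filter. Then
\[
\sup R_k\sim\frac{\mathrm{const}}{(2-\sigma)(\sigma k)^{1+2/\kappa}}\qquad(k\to\infty),
\]
with a constant independent of $\sigma$ (Theorem \ref{main}). Hence the optimal factor is $(\kappa+2)/(\kappa+1)$. If the density is positive and continuous at zero, the optimal factor is $3/2$ and it saves 16\% of the iterations needed with $\sigma=1$ (Corollary \ref{count}).
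\item The same normalization governs individual starts. For standard Gaussian entries and every fixed start in the class other than the solution itself,
\[
\liminf_{k\to\infty}\sigma^3(2-\sigma)k^3R_k\le\frac{4\pi^2}{3}\le\limsup_{k\to\infty}\sigma^3(2-\sigma)k^3R_k<\infty
\]
(Theorem \ref{fixed}). We do not prove that the limit exists for a fixed start.
\end{itemize}

An interior optimum arises because the error is dissipated in two ways. Changes of the active set remove it at a rate proportional to $\sigma$, and the damping of oscillations removes it at a rate proportional to $\sigma(2-\sigma)$. We show that the correlation between two iterates converges, after rescaling, to the solution of a nonlinear heat equation. The two effects become its absorption and diffusion terms, and $\sigma$ enters only through the units.

Our first step, the description of the iterates by a Gaussian process, uses a known idea. It is the state evolution of orthogonal and vector approximate message passing \cite{MP,RSF,Tak,Fan}, proved by conditioning as in \cite{Bol}. The $3/2$ power that appears for $\kappa=1$ is familiar from the correlation map of ReLU networks \cite{HDR}. The constant $4\pi^2/3$ is selected by a double root, as in the coarsening theory of Lifshitz and Slyozov \cite{LS}.

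\section{Main Algorithm}
We write $v_+=\max(v,0)$ and $v_-=\max(-v,0)$. These operations and $|v|$ act componentwise. The following model is assumed throughout; a similar construction of test problems appears in \cite{SCS}.

\begin{assumption}\label{model}
We have $n=2m$ and $AA\tr=I_m$, and the row space of $A$ is uniformly distributed. The vector $\p^*\in\R^n$ is independent of $A$. Its entries are independent, with finite variance and a fixed even density $\varrho$ such that
\[
\varrho(\tau)/|\tau|^{\kappa-1}\to\varrho_0\quad(\tau\to0)\qquad\mbox{for some }\kappa,\varrho_0\in(0,\infty).
\]
With $\x^*=\p^*_+$, $\y^*=\p^*_-$ and any $\lambda^*\in\R^m$, the data are $b=A\x^*$ and $c=\y^*+A\tr\lambda^*$.
\end{assumption}

Thus $(\x^*,\lambda^*,\y^*)$ satisfies the KKT conditions of (\ref{LP}). With $Z$ standard normal, put
\begin{equation}\label{const}
a=\frac\sigma2,\qquad\beta=\frac{1-a}{a},\qquad g=\frac{4\varrho_0\,\E|Z|^{\kappa+2}}{(\kappa+1)(\kappa+2)}.
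\end{equation}
For standard Gaussian entries, $\kappa=1$ and $g=4/(3\pi)$. The algorithm of \cite{BGC} with parameters $\rho=r=s=1$ reads as follows.

\begin{algorithm}\label{algo}
{\rm [RM-PPA for solving problem (\ref{LP})]}
\vskip1mm\hrule\vskip1.5mm\rm
\noindent{\tt 1\ \ Choose} $\sigma\in(0,2)$, $\theta\in\R$ {\tt and} $(\x^0,\lambda^0)\in\R^n\times\R^m$.\\
{\tt 2\ \ for} $k=0,1,\ldots$ {\tt do}\\
{\tt 3}\qquad $\p^k=\x^k+A\tr[\lambda^k-(2-\theta)(A\x^k-b)]-c$,\qquad $\widetilde\x^k=\p^k_+$.\\
{\tt 4}\qquad $\widetilde\lambda^k=\lambda^k-\theta(A\widetilde\x^k-b)-(1-\theta)(A\x^k-b)$.\\
{\tt 5}\qquad $(\x^{k+1},\lambda^{k+1})=(1-\sigma)(\x^k,\lambda^k)+\sigma(\widetilde\x^k,\widetilde\lambda^k)$.\\
{\tt 6\ \ end}
\vskip1.5mm\hrule
\end{algorithm}

Let $\Pi=A\tr A$ and let $O=I_n-2\Pi$, a reflection of trace zero. Steps 3--5 give
\[
\p^{k+1}-\p^k=\sigma\big[O(\widetilde\x^k-\x^*)-(I_n-\Pi)(\x^k-\x^*)\big].
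\]
Since $(I_n-\Pi)(\x^k-\x^*)=(I_n-\Pi)(\p^k-\p^*)$ and $v_+=(v+|v|)/2$, this is
\begin{equation}\label{DR}
\p^{k+1}-\p^*=(1-a)(\p^k-\p^*)+a\,O(|\p^k|-|\p^*|).
\end{equation}
The vectors $\p^k_+$ and $\p^k_-$ are nonnegative and complementary. Their squared KKT residual is
\begin{equation}\label{res}
\mathrm{Res}_k^2:=\|A\p^k_+-b\|^2+\min_\lambda\|c-A\tr\lambda-\p^k_-\|^2=\sigma^{-2}\|\p^{k+1}-\p^k\|^2,
\end{equation}
because (\ref{DR}) gives $(\p^{k+1}-\p^k)/\sigma=(I_n-\Pi)(\p^k_--\y^*)-\Pi(\p^k_+-\x^*)$.

Any $\p^0$ is obtained from $\x^0=\p^0+c$ and $\lambda^0=(2-\theta)(A\x^0-b)$, so we describe starts by $\p^0$. The linearization of (\ref{DR}) at $\p^*$ is $(1-a)I_n+aU$, where the orthogonal matrix $U=O\,\mathrm{Diag}(\sgn\p^*)$ does not depend on $\sigma$. Let $\xi$ be a standard Gaussian vector independent of the problem. We consider the starts
\begin{equation}\label{start}
\p^0=\alpha\p^*+\varphi(U)\xi,\qquad(\alpha,\varphi)\in\St,
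\end{equation}
where $\St$ consists of all $\alpha\in[0,1]$ and all real polynomials $\varphi$, of any degree, whose coefficients satisfy $\sum_j\varphi_j^2\le1$. The pair $(\alpha,\varphi)$ is held fixed as $n\to\infty$.

\begin{remark}\rm
The choice $rs=\|A\tr A\|_2$ lies on the boundary of the region in \cite{BGC}, whose experiments use $1.01$ times this value. Here the parameter $\theta$ drops out, and (\ref{DR}) is the relaxed Douglas--Rachford method, equivalently relaxed ADMM with unit penalty. Reductions of this kind are well known \cite{CP,EB}. The recursion depends on $A$ only through its row space, so our results also describe these two methods for a Gaussian matrix $A$.
\end{remark}

\begin{remark}\rm
The class (\ref{start}) follows the usual practice of testing a relaxation factor against all error modes.
\begin{itemize}
\item It contains the zero start $\p^0=0$, the random start $\p^0=\xi$, and isotropic perturbations of $\p^*$.
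\item The variance along an eigenvector of $U$ with eigenvalue $e^{i\vartheta}$ is $|\varphi(e^{i\vartheta})|^2$. By the Fej\'er--Riesz theorem, this can be any nonnegative even trigonometric polynomial of mean at most one.
\item The linearized iteration multiplies the energy of that mode by $1-\sigma(2-\sigma)\sin^2(\vartheta/2)$. Thus $\sigma=1$ is best for every mode, and the gain from $\sigma>1$ proved below is a nonlinear effect.
\end{itemize}
\end{remark}

\section{Convergence Analysis}
We begin with a lemma that removes the dimension. Take a probability space generated by independent variables $P,\Xi,\Gamma_1,\Gamma_2,\ldots$, where $P$ has density $\varrho$ and the others are standard normal. For random variables, $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2$. Let $J:L^2\to L^2$ be the linear isometry that maps a fixed orthonormal basis to $\Gamma_1,\Gamma_2,\ldots$. Put
\[
S=\sgn P,\qquad VX=J(SX),\qquad\Phi(X)=|P+X|-|P|.
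\]
Then $V$ is an isometry and $\Xi$ is orthogonal to its range, so $\Xi,V\Xi,V^2\Xi,\ldots$ are orthonormal. Define
\begin{equation}\label{SE}
e^0=(\alpha-1)P+\varphi(V)\Xi,\qquad e^{k+1}=(1-a)e^k+aJ\Phi(e^k).
\end{equation}
By construction,
\begin{equation}\label{gauss}
e^k=G^k-(1-\alpha)(1-a)^kP,
\end{equation}
where $(G^k)$ is a centered Gaussian process independent of $P$. We write $d^k=e^{k+1}-e^k$, $E_k=\|e^k\|^2$ and $v_k=\|d^k\|^2$.

\begin{lemma}\label{se}
For fixed $k$, $\sigma$ and $(\alpha,\varphi)\in\St$, the following hold in probability as $n\to\infty$:
\[
n^{-1}\|\p^k-\p^*\|^2\to E_k,\qquad n^{-1}\mathrm{Res}_k^2\to R_k:=v_k/\sigma^2.
\]
\end{lemma}
\pf The vectors $U^j\xi$ and the iterates of (\ref{DR}) are obtained from finitely many products $\zeta^j=Of^j$. Here $f^j=f_j(\p^*,\xi,\zeta^0,\ldots,\zeta^{j-1})$ is computed componentwise. Each $f_j$ is Lipschitz in the $\zeta$-arguments, uniformly in the others, and is unchanged when all its arguments change sign. Let $F_j=f_j(P,\Xi,Z_0,\ldots,Z_{j-1})$ and $Z_j=JF_j$. Changing the signs of $P,\Xi,\Gamma_1,\ldots$ preserves their law, fixes $F_j$ and negates $Z_i$. Hence $\ip{F_j}{Z_i}=0$ for all $i,j$.

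We show by induction that the matrix $(\p^*,\xi,\zeta^0,\ldots,\zeta^j)$ can be coupled with a matrix of $n$ independent rows distributed as $(P,\Xi,Z_0,\ldots,Z_j)$, so that the first two columns agree and the others differ by $o(\sqrt n)$ in norm, in probability. By the law of large numbers, normalized inner products then converge to those in $L^2$, and the lemma follows from (\ref{res}).

Write $F_j=\sum_{i<j}c_iF_i+F'$ with $F'$ orthogonal to the earlier $F_i$, and put $f'=f^j-\sum c_if^i$. If $F'=0$, then $\zeta^j=\sum c_i\zeta^i+o(\sqrt n)$. We replace $\zeta^j$ by this sum and delete the product from the list, which changes all later vectors by $o(\sqrt n)$. So we may assume that the $F_i$ are linearly independent.

Let $W=\mathrm{span}\{f^i,\zeta^i:i<j\}$. The limiting Gram matrix of these vectors is nonsingular, and $F'$ is orthogonal to all $F_i,Z_i$ with $i<j$. So the projection of $f'$ on $W$ is $o(\sqrt n)$. Since $O^2=I_n$, the space $W$ is invariant under $O$. Conditionally on the past, the restriction of $O$ to $W^\perp$ is a reflection with trace at most $2j$ in absolute value, and its law is invariant under orthogonal conjugation. For a given unit vector $u\in W^\perp$, it follows that $u\tr Ou\to0$ in probability, and that $Ou-(u\tr Ou)u$ has a uniform direction in $W^\perp\cap u^\perp$. Therefore
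\[
\zeta^j=\textstyle\sum c_i\zeta^i+\|F'\|\gamma+o(\sqrt n),
\]
with a standard Gaussian vector $\gamma$ independent of the past. This matches $Z_j=\sum c_iZ_i+JF'$ and completes the induction. \eop

From now on we study (\ref{SE}). Constants $C$ may depend on $\sigma$ and $\varrho$, but not on the start unless one has been fixed. The energy lost through changes of the active set is described by
\[
\D(X,Y)=\ip XY-\ip{\Phi(X)}{\Phi(Y)}=\E\,\nu(P;X,Y),
\]
where $\nu(\tau;x,y)=xy-(|\tau+x|-|\tau|)(|\tau+y|-|\tau|)$. This function vanishes for $|\tau|\ge\max(|x|,|y|)$, and $|\nu|\le2|xy|$. Moreover, $\nu(\tau;x,x)$ equals $4|\tau|(|x|-|\tau|)$ for $\tau$ between $0$ and $-x$, and vanishes otherwise.

Let $(X,Y)$ be centered Gaussian and independent of $P$, with $\|X\|,\|Y\|\le\eta$. Uniformly as $\eta\to0$,
\begin{equation}\label{loss}
\D(X,Y)=\varrho_0\int_\R\E\,\nu(\tau;X,Y)\,|\tau|^{\kappa-1}d\tau+o(\eta^{\kappa+2}).
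\end{equation}
Indeed, choose $\tau_0$ so that $|\varrho(\tau)-\varrho_0|\tau|^{\kappa-1}|\le\epsilon|\tau|^{\kappa-1}$ for $|\tau|\le\tau_0$. That range contributes an error of at most $C\epsilon\eta^{\kappa+2}$. The rest requires $\max(|X|,|Y|)>\tau_0$ and contributes less than any power of $\eta$. The main term in (\ref{loss}) is $O(\eta^{\kappa+2})$, and for $X=Y$ it equals $g\|X\|^{\kappa+2}$. Since $\D$ is Lipschitz on bounded subsets of $L^2\times L^2$, (\ref{gauss}) also gives
\begin{equation}\label{expo}
|\D(e^j,e^k)-\D(G^j,G^k)|\le C(1-\alpha)(1-a)^{\min(j,k)}.
\end{equation}

\begin{lemma}\label{basic}
For all $j,k\ge0$,
\begin{equation}\label{id}
\ip{e^{j+1}}{e^{k+1}}-\ip{e^j}{e^k}=-\beta\ip{d^j}{d^k}-a\,\D(e^j,e^k).
\end{equation}
The sequences $E_k$ and $v_k$ are nonincreasing. Uniformly over $\St$, as $k\to\infty$,
\begin{equation}\label{apriori}
E_k\le(1+o(1))(\kappa agk/2)^{-2/\kappa},\qquad v_k\le Ck^{-1-2/\kappa}.
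\end{equation}
\end{lemma}
\pf We have $e^k+d^k/a=J\Phi(e^k)$. Taking the inner product of two such equations gives (\ref{id}). The map in (\ref{SE}) is nonexpansive and fixes $0$, so $E_k$ and $v_k$ are nonincreasing.

For a nonzero centered Gaussian $G$ independent of $P$, the ratio $\D(G,G)/\|G\|^{\kappa+2}$ is a positive continuous function of $\|G\|$ that tends to $g$ at zero. As $E_0$ is bounded over $\St$, (\ref{expo}) and (\ref{id}) give, for some $g_0>0$,
\[
E_{j+1}\le E_j-ag_0E_j^{1+\kappa/2}+C(1-a)^j.
\]
Fix a large $k$. We may assume $E_k\ge k^{-1-2/\kappa}$. For $\sqrt k\le j<k$ the last term is then negligible, and
\[
E_{j+1}^{-\kappa/2}\ge E_j^{-\kappa/2}+(1-o(1))\kappa ag_0/2.
\]
Summation gives $E_k=O(k^{-2/\kappa})$ uniformly. In particular $E_j$ is uniformly small for $j\ge\sqrt k$, so the argument can be repeated with $g_0=g-o(1)$. This is the first bound. Finally, $\D(e^j,e^j)\ge0$ and (\ref{id}) give $\beta kv_k/2\le E_{\lfloor k/2\rfloor}$. \eop

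We next introduce the limit equation. For $|K|\le E$, let $(X,Y)$ be centered Gaussian with both variances $E$ and covariance $K$, and put
\[
\N(E,K)=\frac{\varrho_0}{g}\int_\R\E\,\nu(\tau;X,Y)\,|\tau|^{\kappa-1}d\tau.
\]
This function depends only on $\kappa$. It is homogeneous of degree $1+\kappa/2$, and $\N(E,E)=E^{1+\kappa/2}$. Gaussian integration by parts gives
\[
\partial_K\N=\frac{\varrho_0}g\int_\R\E\big[1-\sgn(\tau+X)\sgn(\tau+Y)\big]|\tau|^{\kappa-1}d\tau\in[0,CE^{\kappa/2}].
\]
With homogeneity, this shows that $\N$ is Lipschitz on bounded parts of its domain.

Let $\M$ be the set of finite even positive measures on $\R$ with finite second moment. For $\mu\in\M$ consider
\begin{equation}\label{pde}
u_t=u_{zz}-\N\big(u(t,0),u(t,z)\big),\qquad u(0,z)=\int\cos(\omega z)\,\mu(d\omega).
\end{equation}
A solution means a bounded Lipschitz function on $[0,\infty)\times\R$, with $|u(t,z)|\le u(t,0)$, that satisfies the equation in distributions. Duhamel's formula and Gronwall's inequality in the supremum norm show that there is at most one solution. With it we associate
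\begin{equation}\label{q}
q(t)=-\frac d{dt}u(t,0)-u(t,0)^{1+\kappa/2}\qquad\mbox{for almost every }t.
\end{equation}
Neither (\ref{pde}) nor (\ref{q}) involves $\sigma$.

For a large real $N$, we compare the recursion with (\ref{pde}) in the variables
\begin{equation}\label{scale}
t=\frac kN,\qquad z=\frac l{\sqrt{\beta N}},\qquad u_N(k,l)=\frac{\ip{e^{k+l}}{e^k}}{\eta_N^2},\qquad q_N(k)=\frac{\beta Nv_k}{\eta_N^2},
\end{equation}
where $\eta_N=(agN)^{-1/\kappa}$. The relevant difference operator is
\[
\Lo w(k,l)=w(k+1,l)-w(k,l)-\beta\big[w(k,l+1)-w(k,l)-w(k+1,l)+w(k+1,l-1)\big].
\]
The bracket is a second difference in $l$ minus a mixed difference in $k$ and $l$. On a smooth function of $(t,z)$, the mixed difference is $O(N^{-3/2})$. Summation by parts therefore gives
\begin{equation}\label{weak}
w_N\to w\mbox{ locally uniformly}\quad\Longrightarrow\quad N\Lo w_N\to w_t-w_{zz}\mbox{ in distributions}.
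\end{equation}

\begin{lemma}\label{compact}
Let $N\to\infty$ along a sequence, with a start from $\St$ for each $N$. Suppose that either $t_0>0$, or $t_0=0$ and the starts satisfy $\alpha=1$, $E_0=O(\eta_N^2)$ and $v_0=O(\eta_N^2/N)$. Then the following hold along a subsequence.
\begin{itemize}
\item $u_N\to u$ locally uniformly on $\{t\ge t_0,\ z\ge0\}$. Extended evenly in $z$, the function $u(t_0+\cdot,\cdot)$ solves (\ref{pde}) for some $\mu\in\M$.
\item $q_N\to q$ at the continuity points $t>t_0$ of a nonincreasing function $q$. This function satisfies (\ref{q}), and at those points
\begin{equation}\label{quad}
2\big(u(t,0)-u(t,z)\big)\le q(t)z^2.
\end{equation}
\end{itemize}
\end{lemma}
\pf Let $k_0=\lfloor t_0N\rfloor$. In both cases, Lemma \ref{basic} gives $E_k=O(\eta_N^2)$ and $v_k=O(\eta_N^2/N)$ for $k\ge k_0$. Hence $u_N$ and $q_N$ are bounded for $k\ge k_0$ and $l\ge0$. One step in $l$ changes $u_N$ by $O(N^{-1/2})$, by the Cauchy--Schwarz inequality. One step in $k$ changes it by $O(1/N)$, by (\ref{loss})--(\ref{id}) and $\eta_N^\kappa=1/(agN)$. The theorems of Arzel\`a--Ascoli and Helly give a bounded Lipschitz limit $u$ and a nonincreasing limit $q$. Since $u_N(k,-l)=u_N(k-l,l)$, the convergence extends to $z<0$ and $t>t_0$, with even limit. Clearly $|u(t,z)|\le u(t,0)$.

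For $w=u_N$, the bracket in $\Lo$ equals $-\eta_N^{-2}\ip{d^{k+l}}{d^k}$. Thus (\ref{id}) becomes
\[
N\Lo u_N(k,l)=-g^{-1}\eta_N^{-\kappa-2}\,\D(e^{k+l},e^k).
\]
For bounded $z$, both $E_k/\eta_N^2$ and $E_{k+l}/\eta_N^2$ tend to $u(t,0)$. The integral in (\ref{loss}) is a continuous homogeneous function of the covariance matrix. So the right side tends to $-\N(u(t,0),u(t,z))$, and (\ref{weak}) gives the equation. Summing (\ref{id}) with $j=k$ gives (\ref{q}). The inequality $\|e^{k+l}-e^k\|^2\le l^2v_k$ gives (\ref{quad}), and also $u(t_0,0)-u(t_0,z)\le Cz^2$.

Finally, for $z_1,\ldots,z_p\ge0$, the matrix $(u(t_0,z_i-z_j))$ is the limit of the Gram matrices of the vectors $e^{k_0+l_i}/\eta_N$ with $l_i=\lfloor z_i\sqrt{\beta N}\rfloor$. By Bochner's theorem, $u(t_0,\cdot)$ is the Fourier transform of a finite even positive measure. The quadratic bound and Fatou's lemma show that its second moment is finite. \eop

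Conversely, every solution of the limit equation occurs for every relaxation factor.

\begin{lemma}\label{realize}
For each $\mu\in\M$, problem (\ref{pde}) has a solution $u_\mu$, with a nonincreasing associated function $q_\mu$. For each $\sigma\in(0,2)$ there are starts $(1,\varphi_N)\in\St$, defined for all large $N$, such that $u_N\to u_\mu$ and $q_N\to q_\mu$ in the sense of Lemma \ref{compact}.
\end{lemma}
\pf For a polynomial $\varphi_N$, let $\mu_N$ be the image of the measure $\eta_N^{-2}|\varphi_N(e^{i\vartheta})|^2d\vartheta/(2\pi)$ on $[-\pi,\pi]$ under $\omega=a\sqrt{\beta N}\,\vartheta$. We can choose $\varphi_N$ so that $\mu_N\to\mu$ weakly, with bounded second moments. To do so, transfer $\mu$ to the variable $\vartheta$, restrict it to $[-1,1]$, take a Fej\'er mean of sufficiently high order, and apply the Fej\'er--Riesz theorem. Then $E_0=\eta_N^2\mu_N(\R)$, so $(1,\varphi_N)\in\St$ for large $N$. In this proof constants may depend on $\mu$.

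Write $\Phi(e^k)=Se^k+\iota^k$, so that $|\iota^k|\le2|e^k|\mathbf 1_{\{|P|\le|e^k|\}}$. Since $e^k$ is Gaussian and independent of $P$, and $\Pr(|P|\le\tau)\le C\tau^\kappa$, we have $\|\iota^k\|^2\le C\eta_N^{2+\kappa}$. As the $V^j\Xi$ are orthonormal, Parseval's identity gives $\|(V-I)e^0\|^2\le C\eta_N^2/N$. Hence $v_0=O(\eta_N^2/N)$, and Lemma \ref{compact} applies with $t_0=0$.

It remains to identify the initial value. Let $\bar e^k=((1-a)I+aV)^ke^0$ and $\delta^k=e^k-\bar e^k$. Then $\delta^{k+1}=(1-a)\delta^k+aJ(S\delta^k+\iota^k)$. The pair $(\delta^k,e^k)$ is Gaussian and independent of $P$, and its norm is $O(\eta_N)$. By convexity,
\[
\|\delta^{k+1}\|^2-\|\delta^k\|^2\le2\E|\delta^k\iota^k|+\|\iota^k\|^2\le C\,\E|\delta^k||e^k|^{1+\kappa}+\|\iota^k\|^2\le C\eta_N^2/N.
\]
Thus $\|\delta^l\|=o(\eta_N)$ for $l=O(\sqrt N)$. For $l=\lfloor z\sqrt{\beta N}\rfloor$ we obtain
\[
u_N(0,l)=\int\Big(1-a+ae^{i\omega/(a\sqrt{\beta N})}\Big)^l\mu_N(d\omega)+o(1)\to\int e^{i\omega z}\mu(d\omega),
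\]
because the integrand is bounded by one and converges locally uniformly. By uniqueness for (\ref{pde}), all subsequences have the same limit. \eop

We can now define the constant
\[
Q^*_\kappa=\sup\big\{t^{1+2/\kappa}q_\mu(t)\ \big|\ \mu\in\M,\ t>0\mbox{ a continuity point of }q_\mu\big\},
\]
which depends on $\kappa$ alone, and the normalized residual
\begin{equation}\label{Q}
Q_k=\beta k\,\eta_k^{-2}v_k=\sigma(2-\sigma)\,k\,(g\sigma k/2)^{2/\kappa}R_k.
\end{equation}

\begin{theorem}\label{main}
Let Assumption \ref{model} hold, and let $R_k$ and $E_k$ be the limits in Lemma \ref{se} for Algorithm \ref{algo} with the start (\ref{start}). Then $0<Q^*_\kappa<\infty$, and for every fixed $\sigma\in(0,2)$ and $\theta\in\R$, as $k\to\infty$,
\[
\sup_{\St}R_k\sim\frac{(2/g)^{2/\kappa}\,Q^*_\kappa}{(2-\sigma)(\sigma k)^{1+2/\kappa}},\qquad
\sup_{\St}E_k\sim\Big(\frac4{\kappa g\sigma k}\Big)^{2/\kappa}.
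\]
\end{theorem}
\pf The first relation says that $\sup_\St Q_k\to Q^*_\kappa$. Fix $\mu\in\M$ and a continuity point $t>0$ of $q_\mu$. Apply Lemma \ref{realize} with $N=k/t$. For the resulting starts, $Q_k=t^{1+2/\kappa}q_N(k)\to t^{1+2/\kappa}q_\mu(t)$. Hence $\liminf_k\sup_\St Q_k\ge Q^*_\kappa$, and (\ref{apriori}) shows that $Q^*_\kappa$ is finite.

For the reverse inequality, choose integers $N\to\infty$ and starts such that $Q_N$ tends to $\limsup_k\sup_\St Q_k$. Fix $t_0\in(0,1)$ and apply Lemma \ref{compact}. The limit is $q(t)=q_\mu(t-t_0)$ for some $\mu\in\M$. Since $v_k$ is nonincreasing, every continuity point $t\in(t_0,1)$ satisfies
\[
\lim Q_N=\lim q_N(N)\le q(t)\le Q^*_\kappa(t-t_0)^{-1-2/\kappa}.
\]
Let $t\to1$, and then $t_0\to0$.

If $Q^*_\kappa$ were zero, (\ref{quad}) would force every $u_\mu$ to be independent of $z$. This fails for the initial value $\cos z$.

The upper bound for $E_k$ is in (\ref{apriori}). For the lower bound, let $\mu$ be a point mass $M$ at the origin, so that $u_\mu(t,z)=(M^{-\kappa/2}+\kappa t/2)^{-2/\kappa}$. Apply Lemma \ref{realize} with $N=k$ and let $M\to\infty$. \eop

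The distance to the planted point thus improves all the way up to $\sigma=2$. The residual, which is what a stopping test observes, does not.

\begin{corollary}\label{count}
In the setting of Theorem \ref{main}, let $\mathrm{IT}(\epsilon,\sigma)$ be the least $k$ with $\sup_\St R_k\le\epsilon^2$. For each $\sigma\in(0,2)$, this number is of exact order $\epsilon^{-2\kappa/(\kappa+2)}$ as $\epsilon\to0$, and
\[
\lim_{\epsilon\to0}\frac{\mathrm{IT}(\epsilon,\sigma)}{\mathrm{IT}(\epsilon,1)}=\frac1{\sigma(2-\sigma)^{\kappa/(\kappa+2)}}.
\]
The right side has the unique minimizer $\sigma^*=(\kappa+2)/(\kappa+1)$. For $\kappa=1$ we have $\sigma^*=3/2$, and the minimum is $(16/27)^{1/3}\approx0.84$.
\end{corollary}
\pf The sequence $\sup_\St R_k$ is nonincreasing, so its asymptotic formula can be inverted. The logarithm of $\sigma(2-\sigma)^{\kappa/(\kappa+2)}$ is strictly concave, and its derivative vanishes at $\sigma^*$. \eop

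\section{Application to a Fixed Starting Point}
The worst start in Theorem \ref{main} may change with $k$. In this section we take $\kappa=1$ and fix one start $(\alpha,\varphi)\in\St$ with $(\alpha,\varphi)\ne(1,0)$, for example $\p^0=0$.

We have $\nu(\tau;x,x)+\nu(\tau;y,y)-2\nu(\tau;x,y)=\nu(\tau+y;x-y,x-y)$, and the measure in (\ref{loss}) is now translation invariant. Consequently
\begin{equation}\label{N1}
\N(E,K)=E^{3/2}-\sqrt2\,(E-K)^{3/2}.
\end{equation}
For any limit in Lemma \ref{compact}, the function $h(t,z)=2(u(t,0)-u(t,z))$ therefore satisfies
\begin{equation}\label{h}
h_t=h_{zz}-h^{3/2}-2q(t),\qquad0\le h\le q(t)z^2.
\end{equation}
It is the limit of $\eta_N^{-2}H(k,l)$, where $H(k,l)=\|e^{k+l}-e^k\|^2$. We also need a discrete version that is valid for all lags. For $w=H$, the bracket in $\Lo$ equals $2\ip{d^{k+l}}{d^k}$. So (\ref{loss})--(\ref{apriori}) give, uniformly in $l\ge1$,
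\begin{equation}\label{H}
\Lo H(k,l)=-\beta(v_k+v_{k+l})-agH(k,l)^{3/2}+o(k^{-3}).
\end{equation}
The same estimates show that $H=O(k^{-2})$, and that one step in $k$ or $l$ changes $H$ by $O(k^{-3})$ or $O(k^{-5/2})$, respectively.

We use the maximum principle in the following form. If a bounded Lipschitz function $w$ on $[1,T]\times\R$ satisfies $w(1,\cdot)\le0$, and $w_t\le w_{zz}$ in distributions on the set $\{w>0\}$, then $w\le0$. The constant in our result comes from the double root of
\[
\Psi(y)=\tfrac{32}{27}-2y+y^{3/2}=\big(\sqrt y-\tfrac43\big)^2\big(\sqrt y+\tfrac23\big)
\]
at $Y=16/9$. We first prove two lemmas.

\begin{lemma}\label{seed}
We have $\ell:=\limsup_k(agk)^2E_k\ge2$.
\end{lemma}
\pf We first show that $\ell>0$. Let $\psi$ equal $1$ when $|P|$ is below a median of $|P|$, and $-1$ otherwise. Put $\Theta_j=V^jJ\psi$. We have $\ip\psi{SG}=0$ for each centered $G$ independent of $P$. It follows that the $\Theta_j$ are orthonormal and orthogonal to $e^0$. Put $c_{k,j}=\ip{e^k}{\Theta_j}$ and $\chi_k=\E[S\sgn(P+e^k)]\in[0,1]$. Gaussian integration by parts, conditionally on $P$, gives
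\[
c_{k+1,j+1}=(1-a)c_{k,j+1}+a\chi_kc_{k,j},\qquad c_{k+1,0}=(1-a)c_{k,0}+a\ip\psi{\Phi(e^k)}.
\]
By (\ref{gauss}), $P+e^k=\alpha_kP+G^k$ with $\alpha_k\in[0,1]$. So $\E[\Phi(e^k)\,|\,P]$ is a nonincreasing function of $|P|$, and it is strictly decreasing for $k=0$. Hence $\ip\psi{\Phi(e^k)}\ge0$, with strict inequality for $k=0$. The sums $M_k=\sum_jc_{k,j}$ thus satisfy
\[
M_1>0,\qquad M_{k+1}\ge\big(1-a(1-\chi_k)\big)M_k.
\]
For $k\ge1$ we have $\alpha_k\ge a$, so $1-\chi_k\le2\Pr(a|P|\le|G^k|)\le C\sqrt{E_k}$. If $\ell=0$, then $1-\chi_k=o(1/k)$, and $M_k\ge k^{-1/4}$ for large $k$. Since $c_{k,j}=0$ for $j\ge k$, Bessel's inequality gives $E_k\ge M_k^2/k\ge k^{-3/2}$. This contradicts (\ref{apriori}).

Now apply Lemma \ref{compact} with $t_0=1$ along a sequence that attains $\ell$. Then $u(1,0)=\ell$ and $t^2u(t,0)\le\ell$ for $t\ge1$. For $T>2$ and $t\in[1,T]$, let $m(t)=(e^{(T-t)\partial_z^2}u(t,\cdot))(0)$. We have $m(T)=u(T,0)$, and $m(1)\ge0$ because $u(1,\cdot)$ is positive definite. By (\ref{N1}), $\N$ is concave in $K$, so Jensen's inequality gives $m'\ge-\N(u(t,0),m)$. Formula (\ref{N1}) also gives
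\[
\N(E,K)\le-\tfrac15E^{3/2}\ \mbox{ if }K\le E/10,\qquad\N(E,K)\le\sqrt2\,K^{3/2}\ \mbox{ if }K\ge0;
\]
for the second bound, the maximum over $E$ is at $E=2K$. Since $u(t,0)\ge\ell/2$ near $t=1$, the first bound gives $m(t_1)\ge m_1$ for some $t_1\in(1,2)$ and $m_1>0$ independent of $T$. The second then gives $u(T,0)\ge(m_1^{-1/2}+T/\sqrt2)^{-2}$. Letting $T\to\infty$ yields $\ell\ge2$. \eop

\begin{lemma}\label{ode}
The solution of $B''+\frac z2B'=\Psi(B)$ with $B(0)=B'(0)=0$ exists for all $z\ge0$, and it satisfies $0\le B<Y$ and $0\le B'\le9/8$.
\end{lemma}
\pf We work on the maximal interval where $B<Y$. On $[0,Y)$, the function $\Psi$ is positive and decreasing. The formula
\[
B'(z)/z=\int_0^1e^{-(1-\tau^2)z^2/4}\,\Psi(B(\tau z))\,d\tau
\]
shows that $B'/z$ is positive and decreasing, so $zB'\le2B$. Multiplying the equation by $2B'$ and integrating gives $B'^2=2\int\Psi\,dB-\int zB'\,dB$. Therefore
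\begin{equation}\label{Bp}
\tfrac{64}{27}B-3B^2\le B'^2\le2\int_0^Y\Psi(y)\,dy=\tfrac{512}{405}<\big(\tfrac98\big)^2.
\end{equation}
Suppose that $B$ reaches $Y$ at a finite point $z_1$. Integrating the equation over $[0,z_1]$ gives
\[
0\le B'(z_1)=\int_0^{z_1}\Big(\Psi(B)-\frac{Y-B}2\Big)dz=\int_0^Y\frac{\Omega(B)}{B'}\,dB,
\]
where $\Omega(y)=\frac8{27}-\frac32y+y^{3/2}$. This function is positive on $[0,y_0)$ and negative on $(y_0,Y)$, where $\sqrt{y_0}=(1+\sqrt{33})/12$ and $y_0<0.32$. By (\ref{Bp}), $B'\ge1.18\sqrt B$ when $B\le y_0$. Direct integration gives
\[
\int_0^{y_0}\frac{\Omega(y)}{\sqrt y}\,dy=\tfrac{16}{27}y_0^{1/2}-y_0^{3/2}+\tfrac12y_0^2<0.206,
\]
\[
\int_{y_0}^Y\Omega(y)\,dy=\Big[\tfrac8{27}y-\tfrac34y^2+\tfrac25y^{5/2}\Big]_{y_0}^Y<-0.199.
\]
Hence $B'(z_1)\le0.206/1.18-0.199\cdot8/9<0$, a contradiction. \eop

\begin{theorem}\label{fixed}
Let Assumption \ref{model} hold with $\kappa=1$. For every $\sigma\in(0,2)$ and every fixed $(\alpha,\varphi)\in\St\setminus\{(1,0)\}$, the sequence $\sigma^3(2-\sigma)k^3R_k$ is bounded and has the cluster point
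\[
\frac{64}{27g^2}=\frac{2\pi}{3\varrho_0^2}.
\]
For standard Gaussian entries this number is $4\pi^2/3$.
\end{theorem}
\pf By (\ref{Q}), the claim is that $2Q_k$ is bounded and has the cluster point $32/27$. Boundedness follows from (\ref{apriori}). Since $Q_{k+1}\le(1+1/k)^3Q_k$, every number between the lower and upper limits is a cluster point. It suffices to prove
\[
\liminf_k2Q_k\le\tfrac{32}{27}\le\limsup_k2Q_k.
\]

Suppose first that $2Q_k\ge q_2>32/27$ for all large $k$. Take any limit in Lemma \ref{compact} with $t_0=1$. Then $2q(t)\ge q_2t^{-3}$. By (\ref{h}) and the maximum principle, $h(t,z)\le t^{-2}y(\log t)$, where $y'=2y-y_+^{3/2}-q_2$ and $y(0)=\sup h(1,\cdot)$. But $y'\le32/27-q_2<0$, so $y$ becomes negative. This contradicts $h\ge0$.

Suppose next that $2Q_k\le q_1<32/27$ for all large $k$. We claim that there is $C_0$ such that, for all large integers $N$ and all $L\ge1$,
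\begin{equation}\label{front}
H(N,l)\ge Y\eta_N^2\ \ \forall\,l\ge L\quad\Longrightarrow\quad H(2N,l)\ge Y\eta_{2N}^2\ \ \forall\,l\ge L+C_0\sqrt N.
\end{equation}
Otherwise there are $N\to\infty$, $L_N$ and $l_N$, with $(l_N-L_N)/\sqrt N\to\infty$, such that the premise holds and the conclusion fails at $l_N$. Consider the arrays $\eta_N^{-2}H(k,l_N+l)$ in the variables (\ref{scale}). By the bounds following (\ref{H}), a subsequence converges locally uniformly on $[1,2]\times\R$ to a bounded Lipschitz function $\hat h$. By (\ref{weak}), (\ref{H}) and the monotonicity of $v_k$,
\[
\hat h_t\ge\hat h_{zz}-\hat h^{3/2}-q_1t^{-3},\qquad\hat h(1,\cdot)\ge Y,\qquad4\hat h(2,0)\le Y.
\]
The solution of $y'=2y-y^{3/2}-q_1$ with $y(0)=Y$ is strictly increasing, since $y'(0)=32/27-q_1>0$. The maximum principle gives $4\hat h(2,0)\ge y(\log2)>Y$. This contradiction proves (\ref{front}).

As $l\to\infty$ we have $H(N,l)\to E_N$. By Lemma \ref{seed} and $Y<2$, the premise of (\ref{front}) holds, with some finite $L$, for arbitrarily large $N=N_0$. Iterating (\ref{front}) along $N=2^jN_0$, we find $C_1$ such that $H(N,l)\ge Y\eta_N^2$ for all these $N$ and all $l\ge C_1\sqrt N$. Lemma \ref{compact} now gives a solution of (\ref{h}) on $t\ge1$ with
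\[
2q(t)\le q_1t^{-3},\qquad h(1,z)\ge Y\ \mbox{ for }|z|\ge z_0,
\]
where $z_0>0$ is a constant.

Let $\epsilon=\frac89(\frac{32}{27}-q_1)$ and $T=e^{z_0/\epsilon}$. For $t\in[1,T]$ put $z(t)=z_0-\epsilon\log t\ge0$ and
\[
\underline h(t,z)=t^{-2}B\Big(\big(|z|/\sqrt t-z(t)\big)_+\Big).
\]
By Lemma \ref{ode}, $\underline h(1,\cdot)\le h(1,\cdot)$. Wherever $\underline h>0$,
\[
t^3\big(\underline h_t-\underline h_{zz}+\underline h^{3/2}\big)=-\tfrac{32}{27}-\tfrac12z(t)B'+\epsilon B'\le-q_1.
\]
Since $h\ge0$, this applies on the set $\{\underline h>h\}$, and the maximum principle gives $\underline h\le h$ on $[1,T]\times\R$. At $t=T$, the quadratic bound in (\ref{h}) then yields $B(z)\le q_1z^2/2$ for all $z\ge0$. This contradicts $B''(0)=32/27>q_1$. \eop

\begin{remark}\rm
By Theorem \ref{fixed}, $4\pi^2/3$ is the only possible limit of $\sigma^3(2-\sigma)k^3R_k$ for Gaussian entries and a fixed inexact start in $\St$, and $Q_1^*\ge16/27$. Whether that limit exists is left open, so the optimality of $\sigma^*$ is proved only in the worst-case sense of Corollary \ref{count}. The conditions $n=2m$, $r=s=1$ and the symmetry of $\varrho$ are what make the recursion (\ref{SE}) exact. We make no claim for other aspect ratios or step sizes, or for starts outside (\ref{start}).
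\end{remark}

\end{document}
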